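# Linearization and Strong Stability of Variational Inequalities on Nonpolyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For variational inequalities on polyhedra, on the semidefinite cone, and on the Lorentz cone, a solution is strongly stable exactly when the directional derivative of the normal map is a Lipschitz homeomorphism. This paper investigates which closed convex sets admit this first-order test. We show that the graph of the normal cone map is everywhere locally $C^\infty$-diffeomorphic to a cone if and only if the set and all its normal cones are $C^\infty$-cone reducible. This is a nonpolyhedral form of Robinson's reduction lemma, and the $C^2$ version of the reducibility condition already validates the test. For any closed convex set with a directionally differentiable projector, we give a necessary and sufficient condition for the test to be valid for monotone problems with additional free variables. We then show that validity of the test at solutions where the defining map vanishes forces the set to have a $C^{1,1}$ active manifold. As consequences, the test is valid on a homogeneous cone if and only if the cone is symmetric, and on a strictly convex proper cone with $C^2$ boundary away from its vertex if and only if the cone is positively curved. The test fails on the exponential cone, and on the $p$-order cones of dimension at least three with $1<p<\infty$, $p\ne2$.

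## 1 Introduction

The strong regularity of Robinson [18] and the strong stability of Kojima [9] express that a solution of a variational inequality (VI) persists under perturbations, remains locally unique, and moves in a Lipschitz manner. On a polyhedron, this nonlinear and local property is decided by a single homogeneous problem, the linear complementarity problem (CP) on the critical cone. The reason is the reduction lemma: near each of its points, the graph of the normal cone map of a polyhedron is a translate of the corresponding graph for the critical cone [5, 19].

Beyond polyhedra, the natural linearized problem is the directional derivative of the normal map. At a strongly stable solution this derivative, if it exists, is a Lipschitz homeomorphism [11]. The difficulty is the converse. Pang and Ralph [15] proved it under a constant-rank constraint qualification. Pang, Sun, and Sun [16] proved it for the semidefinite and Lorentz cones. They combined a semismooth inverse function theorem with the identity
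$$\partial_B\Pi_K(z)=\partial_B\Pi_K'(z;\cdot)(0)\tag{1}$$
for the Euclidean projector $\Pi_K$, which they verified by a separate computation for each cone. This work underlies Sun's characterization of strong regularity in nonlinear semidefinite programming [21], and (1) has since been extended to a class of spectral operators [4]. The paper [16] closes by reporting its Associate Editor's expectation that the theory should extend to a larger class of cones whose boundary is smooth away from the vertex.

Recent work concentrates on the $C^2$-cone reducible sets of Bonnans and Shapiro [2], for which the linearized problem is again a linear CP on the critical cone [20]. Ma and Sun [13] proved that the Aubin property and strong regularity coincide on these sets. Their theorem does not say whether the linearized problem decides either property. In optimization, Ouyang and Milzarek [14] relate a strong second-order condition to strong regularity under structural assumptions on generalized Jacobians, and show by examples that some such assumptions are needed.

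### The scope of the first-order test

We ask for which convex sets the linearized problem decides strong stability, whatever the defining map. We call such sets *linearizable*. The contribution has three parts.

First, we prove a reduction lemma for nonpolyhedral sets, together with its converse. If $K$ is $C^2$-cone reducible at the solution and its normal cone is $C^2$-cone reducible at the multiplier, then a $C^1$ change of variables turns the normal cone graph of $K$ into that of the critical cone (Theorem 4). This gives the test and (1) with no computation of the projector. In the $C^\infty$ category, reducibility of the set and of its normal cones is also necessary for such changes of variables to exist at all points (Theorem 5).

Second, we determine how much of (1) is needed. For any closed convex set with a directionally differentiable projector, the test is valid for all monotone problems with free variables if and only if the two sides of (1) have the same pairs of fixed and annihilated vectors (Theorem 8). This condition is also necessary for linearizability. At a zero multiplier it forces $K$ to have a $C^{1,1}$ active manifold, although no smoothness of $K$ is assumed (Theorem 10).

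Third, we show that the necessary and the sufficient conditions meet on three classes of sets.

- A strictly convex proper cone with $C^2$ boundary away from its vertex is linearizable if and only if it is positively curved (Theorem 12). Thus smoothness alone does not support the extension anticipated in [16], and neither does cone reducibility.
- A homogeneous cone is linearizable if and only if it is symmetric (Theorem 16).
- For finitely many convex analytic inequalities with a Slater point, linearizability at a zero multiplier is equivalent to a condition on limits of normal spaces (Theorem 17).

The lifting of a cone reduction to the normal cone graph is used in [13, 20]. What we add in Theorem 4 is a second lifting, applied to the normal cone. Lemma 2 is a case of Kummer's inverse function theorem [10], and Lemma 7 is close to results of Gfrerer and Outrata [7] on monotone maps.

## 2 The VI and Its Linearization

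Let $K\subseteq\Re^n$ be a nonempty closed convex set, with tangent cones $T_K(x)$ and normal cones $N_K(x)$. Put
$$G_K\equiv\{(x,y):x\in K,\ y\in N_K(x)\}.$$
The map $z\mapsto(\Pi_K(z),z-\Pi_K(z))$ is a bi-Lipschitz bijection of $\Re^n$ onto $G_K$. If $K$ is a cone with polar $K^\circ$, exchanging $x$ and $y$ maps $G_K$ onto $G_{K^\circ}$. We write $K^*\equiv-K^\circ$. Convergence of subspaces means convergence of their orthogonal projectors.

Fix $(\bar x,\bar y)\in G_K$ and let $\bar z\equiv\bar x+\bar y$. We call $\bar y$ the multiplier. If $F$ is continuously differentiable near $\bar x$ and $F(\bar x)=-\bar y$, then $\bar x$ solves the VI $0\in F(x)+N_K(x)$, and $\bar z$ is a zero of the normal map
$$\mathbf F_K^{\rm nor}(z)\equiv F(\Pi_K(z))+z-\Pi_K(z).$$
By [16, Theorem 3], strong stability and strong regularity of $\bar x$ are both equivalent to the existence of $c>0$ such that
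$$\|\mathbf F_K^{\rm nor}(z)-\mathbf F_K^{\rm nor}(z')\|\ge c\|z-z'\|\quad\text{for all }z,z'\text{ near }\bar z.\tag{2}$$

Suppose that $\Psi\equiv\Pi_K'(\bar z;\cdot)$ exists. The tangent cone of $G_K$ at $(\bar x,\bar y)$ is then
$$\mathcal T\equiv\{(\Psi(h),h-\Psi(h)):h\in\Re^n\}.$$
With $A\equiv JF(\bar x)$, we have $(\mathbf F_K^{\rm nor})'(\bar z;h)=A\Psi(h)+h-\Psi(h)$.

If $\bar y=0$, then $\Psi$ always exists and is the projector onto $T_K(\bar x)$ [23]; hence $\mathcal T=G_{T_K(\bar x)}$. By polarity, if $K$ is a cone and $\bar x=0$, then $\Psi$ is the projector onto $K\cap\bar y^\perp$.

**Definition 1** A map $F$ as above *passes the test* if $(\mathbf F_K^{\rm nor})'(\bar z;\cdot)$ is a globally Lipschitz homeomorphism, that is, a bi-Lipschitz bijection of $\Re^n$. The set $K$ is *linearizable at* $(\bar x,\bar y)$ if $\Psi$ exists and $\bar x$ is strongly stable for every $F$ that passes the test. It is *linearizable* if this holds at every point of $G_K$.

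The paratingent cone $\mathcal P(S,p)$ of a set $S$ at $p$ consists of all limits of $(p_j-p_j')/t_j$, where $p_j,p_j'\to p$ in $S$ and $t_j\downarrow0$. It is a closed cone, symmetric about the origin, and $\mathcal P(S,\cdot)$ has a closed graph. Write
$$\mathcal P\equiv\mathcal P(G_K,(\bar x,\bar y)),\qquad \mathcal P_0\equiv\mathcal P(\mathcal T,0)=\operatorname{cl}(\mathcal T-\mathcal T).$$
Taking secants between $\bar z+th$ and $\bar z+th'$ shows that $\mathcal P_0\subseteq\mathcal P$. Monotonicity of $N_K$ gives
$$u^Tw\ge0\quad\text{for all }(u,w)\in\mathcal P.\tag{3}$$

**Lemma 2** Let $L_A\equiv\{(u,-Au):u\in\Re^n\}$. The solution $\bar x$ is strongly stable if and only if $L_A\cap\mathcal P=\{0\}$. If $\Psi$ exists, then $F$ passes the test if and only if $L_A\cap\mathcal P_0=\{0\}$.

**Proof.** For $(x,y),(x',y')\in G_K$ tending to $(\bar x,\bar y)$, the difference in (2) equals $A(x-x')+y-y'+o(\|x-x'\|)$. Thus (2) fails exactly when some normalized secants converge to an element of $L_A$.

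Likewise, $L_A\cap\mathcal P_0=\{0\}$ means that the directional derivative satisfies the bound in (2) globally. A continuous map of $\Re^n$ with this bound is injective and has closed range. By invariance of domain it is onto. Q.E.D.

We say that $\theta$ *carries* $(S,p)$ onto $(S',p')$ if it is a homeomorphism between open neighborhoods $U$ of $p$ and $U'$ of $p'$, with $\theta(p)=p'$ and $\theta(S\cap U)=S'\cap U'$. If $\theta$ is also strictly differentiable at $p$ with a nonsingular derivative, then $J\theta(p)$ maps the tangent and paratingent cones of $S$ at $p$ onto those of $S'$ at $p'$.

## 3 A Nonpolyhedral Reduction Lemma

The following is the diffeomorphism form of cone reducibility; compare [2, Definition 3.135] and [13, Lemma 2.8].

**Definition 3** The set $K$ is *$C^r$-cone reducible at* $\bar x$ if a $C^r$ diffeomorphism $h$ carries $(K,\bar x)$ onto $(T,0)$ for a closed convex cone $T$. We use the same definition with $C^{1,1}$, meaning a Lipschitz first derivative, in place of $C^r$.

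After composing with a linear map, we always take $Jh(\bar x)=I$, so that $T=T_K(\bar x)$. Throughout,
$$T\equiv T_K(\bar x),\qquad N\equiv N_K(\bar x),\qquad \mathcal C\equiv T\cap\bar y^\perp .$$

**Theorem 4** Suppose that $K$ is $C^2$-cone reducible at $\bar x$ by $h$, and that $N$ is $C^{1,1}$-cone reducible at $\bar y$. Let $\Sigma\equiv\nabla^2(\bar y^Th)(\bar x)$.

(a) There is a map $\theta$ that carries $(G_K,(\bar x,\bar y))$ onto $(G_{\mathcal C},0)$ and is strictly differentiable at $(\bar x,\bar y)$, with derivative $(u,w)\mapsto(u,w-\Sigma u)$. If both reductions are $C^{r+1}$, where $1\le r\le\infty$, then $\theta$ is a $C^r$ diffeomorphism.

(b) $K$ is linearizable at $(\bar x,\bar y)$. Moreover, $\bar x$ is strongly stable if and only if the CP
$$\mathcal C\ni u\ \perp\ q+(JF(\bar x)+\Sigma)u\in\mathcal C^*\tag{4}$$
has, for every $q$, a unique solution that is Lipschitz continuous in $q$.

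(c) If both reductions are $C^2$, then (1) holds at $\bar z$.

When $\bar y=0$, $C^{1,1}$-cone reducibility of $K$ suffices for (a) and (b), with $\Sigma=0$.

**Proof.** Since $Jh(x)$ maps $T_K(x)$ onto $T_T(h(x))$, we have $N_K(x)=Jh(x)^TN_T(h(x))$. Hence
$$\theta_1(x,y)\equiv(h(x),Jh(x)^{-T}y)$$
carries $(G_K,(\bar x,\bar y))$ onto $(G_T,(0,\bar y))$. Its derivative at $(\bar x,\bar y)$ is $(u,w)\mapsto(u,w-\Sigma u)$.

Let $k$ reduce $N$ at $\bar y$. Since $T^\circ=N$ and $T_N(\bar y)^\circ=\mathcal C$, the same argument with the variables exchanged shows that
$$\theta_2(x,y)\equiv(Jk(y)^{-T}x,k(y))$$
carries $(G_T,(0,\bar y))$ onto $(G_{\mathcal C},0)$. The matrix $R(y)\equiv Jk(y)^{-T}$ is Lipschitz in $y$, and
$$R(y)x-R(y')x'-(x-x')=(R(y)-I)(x-x')+(R(y)-R(y'))x'.$$
Therefore $\theta_2$ is strictly differentiable at $(0,\bar y)$ with derivative $I$. The map $\theta\equiv\theta_2\circ\theta_1$ proves (a). If $\bar y=0$, the last estimate applies to $\theta_1$ when $h$ is $C^{1,1}$, and $\theta_2$ is not needed.

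By (a), the tangent cone of $G_K$ at $(\bar x,\bar y)$ is
$$\mathcal T=\{(u,w+\Sigma u):(u,w)\in G_{\mathcal C}\},$$
and $\mathcal P=\operatorname{cl}(\mathcal T-\mathcal T)$. If $u$ and $u'$ are cluster points of $(\Pi_K(\bar z+td)-\bar x)/t$ as $t\downarrow0$, then $(u-u',u'-u)\in\mathcal T-\mathcal T\subseteq\mathcal P$. By (3), $u=u'$. Thus $\Psi$ exists, $\mathcal P=\mathcal P_0$, and Lemma 2 gives linearizability. Passing the test means that $(u,w)\mapsto Au+w$ maps $\mathcal T$ bijectively onto $\Re^n$ with a Lipschitz inverse. By the formula for $\mathcal T$, this is the stated property of (4).

For (c), note that the Lipschitz map $\Pi_K$ is differentiable at $z$, with Jacobian $V$, exactly when the tangent cone of $G_K$ at the corresponding point is an $n$-dimensional subspace, namely $\{(Vd,d-Vd):d\in\Re^n\}$. The same holds for $\Psi$ and $\mathcal T$. The $C^1$ diffeomorphism $J\theta(\bar x,\bar y)^{-1}\circ\theta$ carries $G_K$ onto $\mathcal T$, and its derivative tends to $I$ at the base point. The two sets therefore have the same limiting tangent subspaces. Q.E.D.

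Call $G_K$ *$C^r$-conical* at $p$ if a $C^r$ diffeomorphism carries $(G_K,p)$ onto $(\Gamma,0)$ for some closed cone $\Gamma$. The diffeomorphism need not respect the splitting of the variables into $x$ and $y$, and $\Gamma$ is arbitrary. Even so, the construction above is essentially the only source of this property.

**Theorem 5** (a) If $G_K$ is $C^r$-conical at $(\bar x,0)$, where $1\le r\le\infty$, then $K$ is $C^r$-cone reducible at $\bar x$.

(b) $G_K$ is $C^\infty$-conical at all its points if and only if $K$ and all the cones $N_K(x)$ are $C^\infty$-cone reducible at all their points.

**Proof.** (a) Translate so that $\bar x=0$, and normalize the diffeomorphism $\theta$ so that $J\theta(0)=I$. Then $\Gamma$ is the tangent cone of $G_K$ at the origin, which is $G_T$. Let $E\equiv\operatorname{span}K=\operatorname{span}T$.

Call $(x,y)\in G_K$ *inner* if $x\in\operatorname{ri}K$. At an inner point, the tangent cone of $G_K$ is $E\times E^\perp$. At any other point, $N_K(x)$ contains a unit vector $w\in E$. The vector $(0,w)$ is then tangent to $G_K$ and has distance one from $E\times E^\perp$. The same statements hold for $G_T$. Near the origin, $J\theta$ and its inverse differ from $I$ by less than one in norm. Hence $p$ is inner if and only if $\theta(p)$ is inner.

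For $x\in E$, let $\varphi(x)$ be the projection onto $E$ of the first component of $\theta(x,0)$. Then $\varphi$ is a $C^r$ diffeomorphism on a neighborhood $U$ of the origin in $E$. It maps $U\cap\operatorname{ri}K$ into $\operatorname{ri}T$, and relative boundary points of $K$ to relative boundary points of $T$.

Let $B\subseteq\varphi(U)$ be an open ball centered at the origin. The set $B\cap\varphi(U\cap\operatorname{ri}K)$ is nonempty, open, and relatively closed in the convex set $B\cap\operatorname{ri}T$. The two sets are therefore equal. Taking closures in $B$ shows that $\varphi$ carries $(K,0)$ onto $(T,0)$. Extend $\varphi$ by the identity on $E^\perp$.

(b) Sufficiency is Theorem 4(a). Conversely, (a) shows that $K$ is $C^\infty$-cone reducible at every $\bar x$. The associated $\theta_1$ shows that $G_T$ is $C^\infty$-conical at $(0,\bar y)$, so $G_N$ is $C^\infty$-conical at $(\bar y,0)$. Apply (a) to $N$. Q.E.D.

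We call the sets in Theorem 5(b) *doubly reducible*.

**Proposition 6** Polyhedra and symmetric cones are doubly reducible. The property is preserved by finite products and by polarity of cones. A convex set $K=g^{-1}(D)$ is doubly reducible if $D\subseteq\Re^m$ is doubly reducible, $g$ is $C^\infty$, and
$$Jg(x)\Re^n+N_D(g(x))^\perp=\Re^m\quad\text{for all }x\in K.$$

**Proof.** Polyhedra and products are immediate. Polarity follows from Theorem 5(b) by exchanging the variables.

For a symmetric cone, write $x=x_1+x_{1/2}+x_0$ in the Peirce decomposition for the support idempotent of $\bar x$. Near $\bar x$, membership in $K$ means that the Schur complement $x_0-P(x_{1/2})x_1^{-1}$ lies in the symmetric cone $K_0$ of the last summand; here $P$ is the quadratic representation [6, Section VI.3]. Replacing $x_0$ by this complement and translating gives a reduction. The normal cone is $-K_0$, to which the same argument applies.

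Finally, let $h$ reduce $D$ at $g(\bar x)$, and let $Q$ project onto $\operatorname{span}N_D(g(\bar x))$. The map $Q\circ h\circ g$ is a submersion onto this span, and $K$ is locally the preimage of the cone $QT_D(g(\bar x))$. Complete the submersion to a diffeomorphism. Since $Jg(\bar x)^T$ is injective on this span, $N_K(\bar x)$ is a linear copy of $N_D(g(\bar x))$. Q.E.D.

In particular, the two cases of (1) proved in [16, Lemmas 11 and 14] follow from Theorem 4(c).

## 4 Necessary Conditions for Linearization

In this section $K$ is an arbitrary closed convex set, and we assume only that $\Psi$ exists. The analysis rests on the pairs for which equality holds in (3):
$$\mathcal N\equiv\{(u,w)\in\mathcal P:u^Tw=0\},\qquad \mathcal N_0\equiv\mathcal N\cap\mathcal P_0 .$$

### 4.1 An exact criterion for monotone problems

**Lemma 7** A pair $(u,w)$ belongs to $\mathcal N$ if and only if $Vu=u$ and $Vw=0$ for some $V\in\partial_B\Pi_K(\bar z)$. The same holds for $\mathcal N_0$ and $\partial_B\Psi(0)$.

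**Proof.** The projector is a nonexpansive gradient of a convex function. So is $\Psi$, which is a locally uniform limit of such maps. All the Jacobians in question are therefore symmetric, with $0\preceq V\preceq I$.

Let $(u,w)\in\mathcal N$ and $h\equiv u+w$. By Clarke's mean value theorem [3, Proposition 2.6.5] and upper semicontinuity, $u=Vh$, where $V=\sum\lambda_iV_i$ is a convex combination of elements of $\partial_B\Pi_K(\bar z)$ with positive weights. From $h^TV(I-V)h=0$ we obtain $V(I-V)h=0$. Thus $Vw=0$ and $(I-V)u=0$. Since each $V_i$ and $I-V_i$ is positive semidefinite, $V_iw=0$ and $V_iu=u$.

Conversely, $(Vh,h-Vh)\in\mathcal P$ for every $V\in\partial_B\Pi_K(\bar z)$, because the paratingent cone has a closed graph. If $Vu=u$ and $Vw=0$, take $h=u+w$; symmetry gives $u^Tw=0$. The proof for $\Psi$ is the same. Q.E.D.

**Theorem 8** The following statements are equivalent.

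(a) For every $m\ge0$ and every monotone affine map $F$ with $F(\bar x\oplus0)=(-\bar y)\oplus0$, the solution $\bar x\oplus0$ of the VI on $K\times\Re^m$ is strongly stable whenever $F$ passes the test.

(b) $\mathcal N=\mathcal N_0$.

(c) Whenever $V\in\partial_B\Pi_K(\bar z)$, $Vu=u$, and $Vw=0$, some $V_0\in\partial_B\Psi(0)$ satisfies $V_0u=u$ and $V_0w=0$.

All three statements hold if $K$ is linearizable at $(\bar x,\bar y)$.

**Proof.** Lemma 7 gives (b) $\Leftrightarrow$ (c).

The two paratingent cones for $K\times\Re^m$ consist of the pairs $(u\oplus\mu,w\oplus0)$ with $(u,w)$ in $\mathcal P$ or in $\mathcal P_0$, respectively. If $A$ is monotone and such a pair lies in $L_A$, then $u^Tw\le0$, so $(u,w)\in\mathcal N$ by (3). Lemma 2 now gives (b) $\Rightarrow$ (a).

Suppose that $(u,w)\in\mathcal N\setminus\mathcal N_0$. We show that both (a) and linearizability fail.

*Case $u\ne0$.* Normalize so that $\|u\|=1$, and put
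$$A\equiv I-uu^T+uw^T-wu^T .$$
Then $Au=-w$ and $v^TAv=\|v\|^2-(u^Tv)^2$. Thus $A$ is monotone and, by (3), $L_A\cap\mathcal P$ is the line spanned by $(u,w)$. This line meets $\mathcal P_0$ only at the origin. The map $x\mapsto A(x-\bar x)-\bar y$ passes the test, and $\bar x$ is not strongly stable.

*Case $u=0$.* Take $m=1$ and the monotone matrix
$$A(v\oplus\mu)\equiv(v-\mu w)\oplus w^Tv .$$
If $(v\oplus\mu,w'\oplus0)\in L_A$ with $(v,w')\in\mathcal P$, then $v^Tw'=-\|v\|^2$. Hence $v=0$ and $w'=\mu w$. Nonzero pairs of this form occur for $\mathcal P$ but not for $\mathcal P_0$, so (a) fails.

It remains to produce, in this case, a counterexample on $K$ itself. Since $(0,w)\notin\mathcal T$, we have $\Psi(w)\ne0$. For every $\rho>0$, the continuous function
$$(z,t)\mapsto\frac{\Pi_K(z+tw)-\Pi_K(z)}{t},\qquad\|z-\bar z\|<\rho,\quad 0<t<\rho,$$
takes values arbitrarily close to $0$ and to $\Psi(w)$. It therefore takes a value of norm $\varepsilon$ for each $\varepsilon\in(0,\|\Psi(w)\|)$. Letting $\rho\downarrow0$, we obtain $(u_\varepsilon,w-u_\varepsilon)\in\mathcal P$ with $\|u_\varepsilon\|=\varepsilon$. Put $u_0\equiv0$ and
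$$L^\varepsilon\equiv\Re\,(u_\varepsilon,w-u_\varepsilon)+\{(v,-v):v\perp w\}.$$
By (3), $L^0\cap\mathcal P_0=\{0\}$. Since $L^\varepsilon\to L^0$, also $L^\varepsilon\cap\mathcal P_0=\{0\}$ for small $\varepsilon>0$. Moreover, (3) gives $u_\varepsilon^Tw\ge\varepsilon^2>0$, so $L^\varepsilon=L_A$ for some matrix $A$. This subspace meets $\mathcal P$ nontrivially, and Lemma 2 completes the proof. Q.E.D.

### 4.2 Linearization forces an active manifold

We now take $\bar y=0$, so that $\mathcal T=G_T$. Write $\Lambda\equiv N^\perp$ and $S(x)\equiv\operatorname{span}N_K(x)$, and let $P_x$ be the orthogonal projector onto $S(x)$.

**Lemma 9** Let $(u,w)\in\mathcal N_0$. Then $w\in S(\bar x)$. If $w\in\operatorname{ri}N$, then $u\in\Lambda$.

**Proof.** Write $(u,w)=\lim(x_j-x_j',y_j-y_j')$ with $(x_j,y_j),(x_j',y_j')\in G_T$. The first assertion is clear.

If $w\in\operatorname{ri}N$, there is $c>0$ such that, for large $j$, the cone $N$ contains the ball of radius $c$ in $S(\bar x)$ about $w_j\equiv y_j-y_j'$. Then $y_j=y_j'+w_j\in\operatorname{ri}N$, so $x_j\in\Lambda$. Since $x_j'\in N^\circ$,
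$$c\,\operatorname{dist}(x_j',\Lambda)\le-w_j^Tx_j'=w_j^T(x_j-x_j')\to0 .$$
Hence $u\in\Lambda$. Q.E.D.

Part (b) of the next theorem is a $C^{1,1}$ form of the partial smoothness of Lewis [12]. That property is usually a hypothesis in sensitivity analysis; here it is a conclusion.

**Theorem 10** Suppose that $\mathcal N=\mathcal N_0$ at $(\bar x,0)$, as is the case when $K$ is linearizable there.

(a) Every limit of $S(x)$, as $x\to\bar x$ in $K$, is contained in $S(\bar x)$. In particular, $\dim N_K(x)\le\dim N$ for $x\in K$ near $\bar x$.

(b) There is a $C^{1,1}$ manifold $M\subseteq K$ through $\bar x$ with the following properties:

- its tangent space at each $x\in M$ is $N_K(x)^\perp$;
- $N_K(x)\to N$ as $x\to\bar x$ in $M$;
- if $(x_j,y_j)\in G_K$ converges to $(\bar x,w)$ with $w\in\operatorname{ri}N$, then $x_j\in M$ for all large $j$.

**Proof.** For $x\in K$, we have $G_{T_K(x)}-G_{T_K(x)}\subseteq\mathcal P(G_K,(x,0))$. Consequently,
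$$\text{limits, as }x\to\bar x,\text{ of orthogonal pairs in }G_{T_K(x)}-G_{T_K(x)}\text{ belong to }\mathcal N_0.\tag{5}$$
These pairs include all of $S(x)^\perp\times S(x)$. Lemma 9 therefore gives (a). We prove (b) in four steps.

*Step 1. If $(x_j,y_j)\in G_K$ converges to $(\bar x,w)$ with $w\in\operatorname{ri}N$, then $S(x_j)\to S(\bar x)$, and $y_j\in\operatorname{ri}N_K(x_j)$ for large $j$.*

Let $\mathcal C_j\equiv T_K(x_j)\cap y_j^\perp$, which contains $S(x_j)^\perp$. By (5) and Lemma 9, every cluster point of vectors $u_j\in\mathcal C_j$ lies in $\Lambda$. Together with (a), this gives $S(x_j)\to S(\bar x)$. If $y_j\notin\operatorname{ri}N_K(x_j)$, a supporting hyperplane provides a unit vector in $\mathcal C_j\cap S(x_j)$. This cannot happen infinitely often, since a cluster point would lie in $\Lambda\cap S(\bar x)=\{0\}$.

*Step 2. Construction of $M$.*

Let $Q\subseteq\operatorname{ri}N$ be compact and convex, and let $Q_\delta$ be its open $\delta$-neighborhood in $\Re^n$. By Step 1 and compactness, there is $\delta>0$ with the following property. If $\|x-\bar x\|<\delta$ and $y\in N_K(x)\cap Q_\delta$, then $\dim S(x)=\dim N$ and $y\in\operatorname{ri}N_K(x)$. For such $x$, the set $N_K(x)\cap Q_\delta$ is both open and closed in the convex set $S(x)\cap Q_\delta$. Thus
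$$\|x-\bar x\|<\delta,\quad N_K(x)\cap Q_\delta\ne\emptyset\quad\Longrightarrow\quad S(x)\cap Q_\delta\subseteq N_K(x).\tag{6}$$

Fix $\bar w\in\operatorname{ri}N$. From now on let $\delta$ be the constant for $Q=\{\bar w\}$, and define
$$M\equiv\{x\in K:\|x-\bar x\|<\delta,\ \operatorname{dist}(\bar w,N_K(x))<\delta\}.$$
By (a) and equality of dimensions, $P_x\to P_{\bar x}$ as $x\to\bar x$ in $M$. In particular, $P_x\bar w\in N_K(x)$ for $x\in M$ near $\bar x$.

Given $w\in\operatorname{ri}N$, apply (6) to the segment $[\bar w,w]$, with its own constant. It shows that $P_xw\in N_K(x)$ for $x\in M$ near $\bar x$. As $G_K$ is closed, $N_K(x)\to N$ along $M$. For a sequence as in Step 1, the same application shows that $P_{x_j}\bar w\in N_K(x_j)$ for large $j$, so $x_j\in M$.

*Step 3. The map $x\mapsto P_x$ is Lipschitz on $M$ near $\bar x$.*

Otherwise there are $x_j,x_j'\to\bar x$ in $M$ with
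$$\alpha_j\equiv\|P_{x_j}-P_{x_j'}\|>0,\qquad\|x_j-x_j'\|/\alpha_j\to0 .$$
The two subspaces have equal dimensions, so some unit vector $v_j\in S(x_j)$ has distance $\alpha_j$ from $S(x_j')$. For one choice of sign, $y_j\equiv P_{x_j}\bar w\pm\frac\delta2v_j$ has distance at least $\delta\alpha_j/2$ from $S(x_j')$. Put $y_j'\equiv P_{x_j'}y_j$. By (6), $y_j\in N_K(x_j)$ and $y_j'\in N_K(x_j')$ for large $j$.

Let $\tau_j\equiv(\|x_j-x_j'\|/\alpha_j)^{1/2}$. The points $(x_j,\tau_jy_j)$ and $(x_j',\tau_jy_j')$ of $G_K$ tend to $(\bar x,0)$, and $\|x_j-x_j'\|=o(\tau_j\|y_j-y_j'\|)$. Their normalized secants thus have a cluster point $(0,w)\in\mathcal N$ with $\|w\|=1$ and $w\perp S(\bar x)$. Since $\mathcal N=\mathcal N_0$, this contradicts Lemma 9.

*Step 4. $M$ is a manifold near $\bar x$.*

Take $x,x'\in M$ near $\bar x$ and a unit vector $v\in S(x)$. By (6), $y\equiv P_x\bar w\pm\frac\delta2v$ lies in $N_K(x)$, and $y'\equiv P_{x'}y$ lies in $N_K(x')$. By Step 3,
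$$0\ge y^T(x'-x)\ge(y-y')^T(x'-x)\ge-c\|x'-x\|^2 .$$
Subtracting the estimates for the two signs gives
$$\|P_x(x'-x)\|\le c'\|x'-x\|^2 .\tag{7}$$
Hence, near $\bar x$, the set $M-\bar x$ is the graph of a Lipschitz function from a subset of $\Lambda$ into $S(\bar x)$.

This subset contains a neighborhood of the origin. Indeed, for small $s\in\Lambda$, nonexpansiveness of $\Pi_K$ and $I-\Pi_K$ shows that $x(s)\equiv\Pi_K(\bar x+\bar w+s)$ lies in $M$. If $x(s)=x(s')$, then $s-s'\in S(x(s))\cap\Lambda=\{0\}$. The $\Lambda$-component of $x(s)-\bar x$ is therefore a continuous injective function of $s$, and invariance of domain applies.

By (7), the function whose graph is $M-\bar x$ is differentiable, and the tangent space at $x$ is $S(x)^\perp$. By Step 3, its derivative is Lipschitz. Shrinking $M$ completes the proof. Q.E.D.

**Corollary 11** (a) If $N_K(\bar x)$ is a ray, the following are equivalent: $K$ is linearizable at $(\bar x,0)$; $\mathcal N=\mathcal N_0$ there; the boundary of $K$ is $C^{1,1}$ near $\bar x$.

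(b) If $K$ is $C^2$-cone reducible at $\bar x$ and linearizable at $(\bar x,\bar y)$, then the set $N_K(\bar x)$ satisfies the hypothesis of Theorem 10 at $\bar y$. In particular, if $K$ is a linearizable cone, Theorem 10 applies at every point of $K$ and of $K^\circ$.

**Proof.** (a) Unit normals at boundary points tending to $\bar x$ converge to the unit vector of $N$. If $\mathcal N=\mathcal N_0$, the boundary therefore coincides with $M$ near $\bar x$. A $C^{1,1}$ boundary gives a $C^{1,1}$ reduction to a half-space. Theorems 4 and 8 supply the remaining implications.

(b) The derivative of $\theta_1$ maps $\mathcal P$ and $\mathcal P_0$ onto the corresponding cones for $T$ at $(0,\bar y)$, and maps $L_A$ onto $L_{A+\Sigma}$. So $T$ is linearizable at $(0,\bar y)$, and $\mathcal N=\mathcal N_0$ holds there. This equality is unaffected by exchanging the variables. For the last assertion, a cone is reduced at its vertex by the identity. Q.E.D.

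For a $C^2$-cone reducible set, linearizability thus lies between two properties of its normal cone at $\bar y$: $C^{1,1}$-cone reducibility is sufficient, and $C^{1,1}$ partial smoothness is necessary.

## 5 Three Classes of Convex Sets

### 5.1 Cones with a smooth boundary

A closed convex cone is *proper* if it is pointed and has nonempty interior. It is *strictly convex* if its nonzero proper faces are rays. If the boundary of a proper cone in $\Re^n$ is $C^2$ near $x\ne0$, its second fundamental form annihilates $x$. We call the cone *positively curved at* $x$ if this form has rank $n-2$.

**Theorem 12** Let $K\subseteq\Re^n$, $n\ge3$, be a strictly convex proper cone whose boundary is $C^2$ away from the origin. If $y$ is a nonzero normal at a boundary point $x\ne0$, then $K$ is linearizable at $(0,y)$ if and only if it is positively curved at $x$. At all other points of $G_K$, it is linearizable.

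**Proof.** If $\bar x\ne0$, then $K$ is $C^2$-cone reducible at $\bar x$ and $N$ is polyhedral. If $\bar x=0$ and $\bar y$ is zero or interior to $K^\circ$, both reductions are trivial. Theorem 4 covers these cases.

The unit normal map $\nu$, from the unit vectors in the boundary of $K$ to those in the boundary of $K^\circ$, is $C^1$. By strict convexity it is a homeomorphism. The normal cone of $K^\circ$ at $y$ is the ray through $x$, and the unit normal map of $K^\circ$ is $\nu^{-1}$.

Thus the boundary of $K^\circ$ is $C^{1,1}$ near $y$ exactly when $\nu^{-1}$ is Lipschitz near $y/\|y\|$. This holds exactly when the derivative of $\nu$ at $x/\|x\|$ is injective, which is positive curvature. Theorem 4 gives sufficiency, and Corollary 11 gives necessity. Q.E.D.

For hyperbolicity cones, smoothness does suffice. The curvature fact used below goes back to Renegar [17]; we include its short proof.

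**Corollary 13** Let $K\subseteq\Re^n$, $n\ge3$, be a pointed closed hyperbolicity cone of a polynomial $p$. If $\nabla p$ does not vanish at any nonzero boundary point, then $K$ is linearizable.

**Proof.** Near each nonzero boundary point, the boundary coincides with $\{p=0\}$. Suppose that positive curvature fails at $x$. There is then $v\notin\Re x$ such that $p(x+tv)$ either vanishes identically or equals $ct^m+O(t^{m+1})$, with $c\ne0$ and $m\ge3$.

Let $e\in\operatorname{int}K$. Since $p$ is hyperbolic with respect to every interior point of $K$, the polynomials
$$s\mapsto\varepsilon^{-1}p(x+\varepsilon e+\varepsilon^{1/m}sv),\qquad\varepsilon>0,$$
have only real roots. In the second case they converge to $\nabla p(x)^Te+cs^m$, whose constant term is nonzero. This limit has a nonreal root, contrary to Hurwitz's theorem.

Hence $p$ vanishes on the line $x+\Re v$, which avoids the origin. The part of this line in the boundary of $K$ is nonempty, open, and closed. So $K$ contains a line, a contradiction. Thus $K$ is positively curved everywhere, hence strictly convex, and Theorem 12 applies. Q.E.D.

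The failure in Theorem 12 already occurs for a convex quadratic program.

**Example 14** The cone $K\equiv\{(t,\xi)\in\Re\times\Re^2:\|\xi\|_4\le t\}$ has an analytic boundary away from the origin. Let $F(t,\xi)\equiv(t+1,-1,0)$ and $\bar x=0$. The critical cone is the ray through $e=(1,1,0)$, and $e^TJF(0)e=1$, so $F$ passes the test.

For $a,b>0$, the VI defined by $F-(a,0,b)$ is the problem of minimizing $\frac12t^2+(1-a)t-\xi_1-b\xi_2$ on $K$. With $\rho\equiv\|(1,b)\|_{4/3}$, its solution satisfies
$$t=a+\rho-1,\qquad\xi_2=t\,(b/\rho)^{1/3}.$$
For each fixed $a>0$, this is not Lipschitz in $b$ as $b\downarrow0$.

**Corollary 15** None of the following cones is linearizable, and neither is any of their polars:

(a) the $p$-order cone in dimension at least three, for $1<p<\infty$ and $p\ne2$;

(b) the power cone $\{(a,b,c):a,b\ge0,\ a^\alpha b^{1-\alpha}\ge|c|\}$, for $0<\alpha<1$ and $\alpha\ne\frac12$;

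(c) the exponential cone $\operatorname{cl}\{(a,b,c):b>0,\ be^{a/b}\le c\}$;

(d) the cone of polynomials of degree at most $2d$ that are nonnegative on $\Re$, for $d\ge2$.

**Proof.** For (a)–(c), by Corollary 11 it suffices to find a point of the cone or of its polar at which the normal cone is a ray but the boundary is not $C^{1,1}$.

In (a), use $(1,1,0,\dots,0)$ when $p<2$, and pass to the polar when $p>2$. In (b), assume by symmetry that $\alpha>\frac12$. Near $(0,1,0)$, the boundary is $a=|c|^{1/\alpha}b^{1-1/\alpha}$, with $1<1/\alpha<2$. In (c), the normal cone at $(0,0,1)$ is generated by $(0,-1,0)$. The normal at $(-b\log b,b,1)$ is proportional to $(1,1+\log b,-b)$, so the unit normal converges only at the rate $1/|\log b|$.

In (d), the normal cone at a polynomial of degree $2d$ is generated by the negatives of the evaluations at its real zeros. At $(t^2-\varepsilon^2)^2(1+t^2)^{d-2}$ it has dimension two when $\varepsilon>0$ and dimension one when $\varepsilon=0$. This violates Theorem 10(a). Q.E.D.

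### 5.2 Homogeneous cones

A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product.

We use the matrix realization of Ishi [8]. Every homogeneous cone is linearly isomorphic to the cone $K$ of positive semidefinite matrices in a space
$$\mathcal Z=\{X=X^T:\ X_{kk}=x_kI,\ \ X_{lk}\in\mathcal V_{lk}\ \text{for }1\le k<l\le r\}$$
of block matrices. The $\mathcal V_{lk}$ are linear spaces, and $BB^T$ is a multiple of the identity for every $B\in\mathcal V_{lk}$. The map $X\mapsto RXR^T$ is an automorphism of $K$ whenever $R$ is block lower triangular, with positive multiples of the identity on its diagonal and $R_{lk}\in\mathcal V_{lk}$.

Put $n_{kl}=n_{lk}\equiv\dim\mathcal V_{lk}$. We also use Vinberg's criterion [22]: if these numbers are all equal, the cone is symmetric.

**Theorem 16** For a homogeneous cone, the following are equivalent: (a) it is linearizable; (b) it is doubly reducible; (c) it is symmetric.

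**Proof.** Proposition 6 and Theorem 4 give (c) $\Rightarrow$ (b) $\Rightarrow$ (a).

Assume (a). By Theorem 10(a) and Corollary 11(b), the dimension of the normal cone is upper semicontinuous on $K$, and the dimension of the exposed face is upper semicontinuous on $K^*$. Both properties are invariant under linear isomorphisms, so we may use the realization above.

For $J\subseteq\{1,\dots,r\}$, let $X_J$ be the block diagonal matrix with zero blocks in $J$ and identity blocks elsewhere. Put
$$\xi_J(X)\equiv\sum_{i\notin J}x_i,\qquad d(J)\equiv|J|+\sum_{k<l,\ k,l\in J}n_{lk}.$$
Since $I\in\mathcal Z$, the tangent cone of $K$ at $X_J$ is $\{Y\in\mathcal Z:Y_{JJ}\succeq0\}$. Its lineality space has codimension $d(J)$, so $\dim N_K(X_J)=d(J)$. The face exposed by $\xi_J$ consists of the matrices in $K$ supported on $J\times J$. It also has dimension $d(J)$.

Let $k<l$ with $n_{lk}>0$, and let $j\notin\{k,l\}$. Choose $B\in\mathcal V_{lk}$ with $BB^T=I$. Let $R_\varepsilon$ be the identity except for the blocks $R_{kk}=\varepsilon I$ and $R_{lk}=B$. As $\varepsilon\downarrow0$,
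$$R_\varepsilon X_{\{j,l\}}R_\varepsilon^T\to X_{\{j,k\}}.$$
Automorphisms preserve the dimensions of normal cones, so $d(\{j,l\})\le d(\{j,k\})$.

Next let $R_\varepsilon$ be the identity except for $R_{ll}=\varepsilon I$ and $R_{lk}=B$. Then
$$\xi_{\{j,k\}}(R_\varepsilon XR_\varepsilon^T)\to\xi_{\{j,l\}}(X)\quad\text{for all }X\in\mathcal Z .$$
The functionals on the left expose faces of dimension $d(\{j,k\})$, so $d(\{j,k\})\le d(\{j,l\})$.

We have shown that $n_{jk}=n_{jl}$ whenever $n_{lk}>0$ and $j\notin\{k,l\}$. The indices therefore split into classes such that $n_{lk}$ is zero between different classes and is a positive constant within each class. The cone is the product of the homogeneous cones of these classes, and each factor is symmetric by Vinberg's criterion. Q.E.D.

For instance, the test fails on the homogeneous cone of $3\times3$ positive semidefinite matrices with $X_{23}=0$.

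### 5.3 Finitely many inequalities

The constant-rank condition of [15] depends on how the set is represented. At a zero multiplier, the following intrinsic condition is exact.

**Theorem 17** Let $K=\{x:g_i(x)\le0,\ i=1,\dots,m\}$, where the $g_i$ are convex and real analytic on $\Re^n$ and there is a Slater point. Then $K$ is linearizable at $(\bar x,0)$ if and only if every limit of $\operatorname{span}N_K(x)$, as $x\to\bar x$ in $K$, is the span of a face of $N_K(\bar x)$.

**Proof.** *Necessity.* Since $T$ is polyhedral, $G_T-G_T$ is closed. Let $(x,y),(x',y')\in G_T$ with $(x-x')^T(y-y')=0$. Then $x^Ty'=y^Tx'=0$. Both $x$ and $x'$ are thus orthogonal to the smallest face $\Phi$ of $N$ containing $y+y'$, and this face contains $y$ and $y'$. Hence
$$\mathcal N_0\subseteq\bigcup_{\Phi\text{ a face of }N}\Phi^\perp\times\operatorname{span}\Phi .$$
If $S$ is a limit of normal spans, (5) gives $S^\perp\times S\subseteq\mathcal N_0$. A subspace contained in a finite union of subspaces lies in one of them. Therefore $S=\operatorname{span}\Phi$ for some face $\Phi$.

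*Sufficiency.* Let $\Pi_K$ be differentiable at $z$ near $\bar x$, with Jacobian $V$. Put $x\equiv\Pi_K(z)$ and $y\equiv z-x$. The range of $V$ is a subspace of $T_K(x)$, so it lies in $S(x)^\perp$.

For a unit vector $u\in S(x)^\perp$, the Slater error bound gives $\operatorname{dist}(x+tu,K)\le ct^2$ for small $t$, with $c$ uniform for $x$ near $\bar x$. Thus $\operatorname{dist}(z+tu,K)\le\|y\|+ct^2$. Expanding the squared distance at $z$ yields $u^T(I-V)u\le2c\|y\|$. Since $V$ is symmetric and $0\preceq V\preceq I$,
$$\|V-(I-P_x)\|\le2c\|y\| .$$
By the hypothesis, every element of $\partial_B\Pi_K(\bar x)$ is therefore the projector onto $\Phi^\perp$ for a face $\Phi$ of $N$. This projector is the Jacobian of $\Pi_T$ on $\operatorname{ri}(T\cap\Phi^\perp)+\operatorname{ri}\Phi$. Hence $\partial_B\Pi_K(\bar x)\subseteq\partial_B\Pi_T(0)$.

Now let $F$ pass the test. By Lemma 2 we may take $F(x)=A(x-\bar x)$. Both $\mathcal P$ and $\mathcal P_0$ are invariant under $(u,w)\mapsto(u,tw)$ for $t>0$, so we may rescale $A$ to make $A-I$ nonsingular. The normal map then has the same points of differentiability as $\Pi_K$, and
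$$\partial_B\mathbf F_K^{\rm nor}(\bar x)\subseteq\partial_B(\mathbf F_K^{\rm nor})'(\bar x;\cdot)(0).$$
The normal map is Lipschitz and subanalytic, hence semismooth [1]. By [16, Theorem 6], a semismooth map that satisfies this inclusion, and whose directional derivative is a globally Lipschitz homeomorphism, is a locally Lipschitz homeomorphism. Thus (2) holds. Q.E.D.

## 6 Conclusion

Whether the linearized problem decides strong stability depends on the geometry of both the feasible set and its normal cones. We have characterized the convex sets that admit a $C^\infty$ reduction lemma at every point. Where the projector is directionally differentiable, we have obtained an exact condition for the first-order test to be valid for monotone problems with free variables. At a zero multiplier, this condition forces a $C^{1,1}$ active manifold. These results settle the question for homogeneous cones and for strictly convex proper cones with $C^2$ boundary away from the vertex.

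Two questions remain. For arbitrary convex sets and nonmonotone maps, we have a necessary condition and a sufficient condition, but no single geometric characterization. In addition, Theorem 17 treats only the zero multiplier, and we have not determined whether its condition suffices at all multipliers.
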